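# Sharp approximation rates for spiking neural networks with $p$ causal pieces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a network of non-leaky integrate-and-fire (nLIF) neurons with $p$ causal pieces can approximate a smooth function. Dold and Petersen proved a lower bound of order $p^{-2}$ in the uniform norm. We show that the true order is $p^{-2}$, $(p\ln p)^{-1}$ or $p^{-1}$, according to the signature of the Hessian of the exponentiated target. The first rate occurs only if this Hessian has rank at most one everywhere. Our lower bounds hold in every $L^q$ norm, with constants independent of the network. For targets that fire after their inputs, five-layer networks attain them in every dimension, apart from one degenerate case in the uniform norm where a logarithmic gap remains. The constructions use inhibition to give causal pieces arbitrary shapes. We also count the causal sets of all neurons, including those that do not cause the output. For nondegenerate targets in dimension at least three, the optimal exponent is then $1$, $2/3$ or $1/2$.

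## 1 Introduction

Spiking neural networks (SNNs) with single-spike coding represent data by firing times and can be trained with exact gradients [1]. Their approximation theory is complicated by inhibition, which makes firing times jump or disappear [2].

Dold and Petersen [3] addressed this by grouping inputs into *causal pieces*, on each of which one subnetwork produces the output. Their main theorem concerns nLIF networks $\Phi$ with $p$ causal pieces and targets $g\in C^3([a,b])$ for which $e^{g/\tau_{\rm s}}$ is not affine. It states that

$$\|\Phi-g\|_{L^\infty([a,b])}>\frac{c}{\zeta}\,p^{-2},\tag{1}$$

where $\zeta$ depends on both $\Phi$ and $g$. In higher dimensions, they obtain the same order by restricting to a line. The bound derives from a result on piecewise linear approximation on an interval [4], and $L^q$ bounds of this kind are known for ReLU networks [5].

Later work has concentrated on counting pieces. Singh, Montúfar and Kutyniok [6] treat networks with positive weights. Dold, Elbrächter and Petersen [7] allow both signs and convert their counts into error bounds through (1). To our knowledge, neither a stronger order than (1) nor a matching upper bound was known.

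One might expect the order $p^{-2/d}$ in dimension $d$, as in the approximation of convex bodies by polytopes [8]. This expectation fails, because causal pieces need not be convex or connected. We find the optimal rates (Theorem 1) and show that the shapes of the pieces can be prescribed (Theorem 2). We then find the optimal rates for a finer count, which records the causal set of every neuron (Theorem 3).

Section 2 fixes the setting and Section 3 states the results. All proofs are in the Appendix.

## 2 Methods

We use the model of [3]. After rescaling time and weights, the synaptic time constant $\tau_{\rm s}$ and the positive threshold both equal $1$.

**Definition 1 (nLIF network).** A neuron with presynaptic spike times $t_j\in\mathbb R\cup\{\infty\}$ and weights $W_j\in\mathbb R$ has potential

$$u(t)=\sum_{t_j\le t}W_j\big(1-e^{-(t-t_j)}\big).$$

It fires at $\inf\{t:u(t)=1\}$, and is *silent* if this time is $\infty$. A network consists of fully connected layers of such neurons. The last layer is a single output neuron.

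**Definition 2 (Causal piece).** The *causal set* of a firing neuron consists of all neurons of the preceding layer that fire strictly before it, whatever their weights. A silent neuron has an empty causal set. The *causal subnetwork* records the causal set of the output neuron, the causal sets of its members, and so on down to the inputs. A *causal piece* is the set of all inputs with a given causal subnetwork.

**Definition 3 (Full pattern).** The *full pattern* of an input is the list of the causal sets of all neurons.

Let $\Omega=[a,b]^d$ with $1<a<b$. We present $x\in\Omega$ as the spike times $(0,\ln x_1,\dots,\ln x_d)$ and write $\Phi(x)$ for the output spike time. Up to an affine change of variable and a time shift, this logarithmic encoding is the one used to prove (1). The reference spike at time $0$ is included because networks commute with time shifts. Our lower bounds also hold without it.

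Let $p(\Phi)$ be the number of causal pieces that meet $\Omega$. Let $P(\Phi)$ be the number of full patterns that occur on a subset of $\Omega$ of positive measure. For a target $g:\Omega\to\mathbb R$ and $1\le q\le\infty$, put

$$E_q(p)=\inf_{p(\Phi)\le p}\|\Phi-g\|_{L^q(\Omega)},\qquad E_q^*(P)=\inf_{P(\Phi)\le P}\|\Phi-g\|_{L^q(\Omega)}.$$

Depth, width and weights are unrestricted.

Throughout, $f=e^g$ and $H=D^2f$. Functions in $C^k(\Omega)$ are restrictions of functions in $C^k(\mathbb R^d)$, and $|S|$ is the Lebesgue measure of a set $S$. We call $g$ *late* if $\min g>\ln b$, so that the desired output follows all inputs. Adding a constant latency makes any continuous target late. This does not change its type, which is defined as follows.

**Definition 4 (Type of a target).** Let $g\in C^2(\Omega)$ with $f$ not affine. Its type and its rate $\rho$ are:

| Type | Condition | $\rho(p)$ |
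|---|---|---|
| parabolic | $\operatorname{rank}H\le1$ everywhere | $p^{-2}$ |
| elliptic | $H$ has two positive or two negative eigenvalues at some point | $p^{-1}$ |
| hyperbolic | neither of the above | $(p\ln p)^{-1}$ |

For $d=1$, every such target is parabolic. A target is elliptic as soon as $H$ has rank at least three at one point.

## 3 Results

We first state the optimal rates. We then describe the construction behind the upper bounds, and finally turn to full patterns.

### 3.1 The number of causal pieces determines the optimal error

**Theorem 1 (Sharp approximation bound).** *Let $d\ge1$ and $g\in C^2(\Omega)$, with $e^g$ not affine.*

*(a) There is $c>0$, depending only on $g$ and $\Omega$, such that for all $p\ge2$ and all nLIF networks with $p(\Phi)\le p$,*

$$\big|\{x\in\Omega:\ |\Phi(x)-g(x)|>c\,\rho(p)\}\big|\ge c.$$

*(b) Suppose also that $g\in C^4(\Omega)$ is late. Then*

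$$E_q(p)\asymp\rho(p)\qquad\text{for every }1\le q<\infty.$$

*The same holds for $q=\infty$, unless $g$ is hyperbolic and $d\ge3$. In that case, $(p\ln p)^{-1}\lesssim E_\infty(p)\lesssim p^{-1}$. The implied constants depend only on $g$, $\Omega$ and $q$. Five layers suffice for all upper bounds.*

The proof is in Sections A.2.1 and A.2.3. Part (a) strengthens the order in (1) for every non-parabolic target. For all targets, it removes the network-dependent factor $\zeta$, requires one derivative less, and bounds every $L^q$ norm.

As an example, consider adding the input spike times, so that $f$ is a multiple of $x_1\cdots x_d$. With sufficient latency, the optimal uniform error has order $(p\ln p)^{-1}$ for two summands. It has order $p^{-1}$ for three or more.

### 3.2 Inhibition gives causal pieces arbitrary shapes

An inhibitory neuron can determine the output by silencing other neurons, without appearing in the causal subnetwork. The next theorem hides the whole choice of piece in this way (for the proof, see Section A.2.2).

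**Theorem 2 (Prescribed pieces).** *Let $Q_1,\dots,Q_m\subseteq\Omega$ be closed convex polytopes covering $\Omega$, with labels $i_1,\dots,i_m\in\{1,\dots,p\}$. Put $i(x)=\min\{i_j:x\in Q_j\}$. Let $\ell_1,\dots,\ell_p$ be affine functions with $\inf_{x\in\Omega}\ell_{i(x)}(x)>b$. Then there is a five-layer nLIF network with the following properties.*

1. *On $\Omega$, we have $\Phi(x)=\ln\ell_{i(x)}(x)$, and the causal subnetwork depends only on $i(x)$.*
2. *The output is silent for $x\notin\Omega$. Hence there are at most $p+1$ causal pieces on the entire input space $\mathbb R^{d+1}$.*
3. *If the labels are distinct, the full pattern at $x\in\Omega$ depends only on $\{j:x\in Q_j\}$.*

By property 2, the rates in Theorem 1 are unchanged if pieces are counted on the entire input space, as in [7]. Property 1 shows that even for $d=1$, two causal pieces can consist of arbitrarily many intervals. For this reason, our lower bounds estimate measures instead of counting intervals.

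Theorem 2 also identifies the optimal uniform error exactly. With $\ln s=-\infty$ for $s\le0$, define

$$D(p)=\inf_{\ell_1,\dots,\ell_p\ \text{affine}}\ \max_{x\in\Omega}\ \min_i|g(x)-\ln\ell_i(x)|.$$

**Corollary 1 (Exact error).** *If $g$ is continuous and late, then $E_\infty(p)=D(p)$ for all large $p$, and*

$$\lim_{p\to\infty}p\,E_\infty(p)=\inf_{p\ge1}p\,D(p)\le\tfrac12(\max g-\min g).$$

For elliptic targets, this limit is positive by Theorem 1.

### 3.3 Counting the causal sets of all neurons gives stronger bounds

Full patterns expose the neurons hidden in Theorem 2. The optimal exponent can then be smaller, but it never drops below $1/2$.

**Theorem 3 (Sharp bound for full patterns).** *Let $d\ge3$, and let $g\in C^2(\Omega)$ be late, with $H$ nonsingular on $\Omega$. Let $\nu$ be the smaller of the numbers of positive and negative eigenvalues of $H$. For every $1\le q\le\infty$,*

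$$E_q^*(P)\asymp\begin{cases}P^{-1},&\nu\le1,\\ P^{-2/3},&\nu=2,\\ P^{-1/2},&\nu\ge3.\end{cases}$$

*The lower bounds need the assumption on $H$ at only one point, and do not need lateness. The bound $E^*_\infty(P)\lesssim P^{-1/2}$ holds for every late $g\in C^2(\Omega)$, in every dimension.*

The proof is in Section A.2.4. It shows that full patterns form a decision list, in the sense of Rivest [9], whose tests are convex polytopes.

## 4 Discussion

The number of causal pieces determines the best attainable error, with exponents that do not deteriorate as the dimension grows. This does not make high-dimensional approximation cheap. Our networks may use many neurons and very small time differences, and the piece count measures neither. The table summarises the scope of the results.

| Status | Statement |
|---|---|
| **Proved** | Lower bounds for all $C^2$ targets with $e^g$ not affine. For late $C^4$ targets, matching upper bounds if $q<\infty$, if $d\le2$, or if the target is not hyperbolic. Sharp full-pattern rates for late nondegenerate targets with $d\ge3$. |
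| **Not established here** | The exact uniform rate for general hyperbolic targets with $d\ge3$, all of which satisfy $\det H\equiv0$. Sharp full-pattern rates outside Theorem 3. Results for leaky neurons. |

## A Technical appendices

The constants $c,C>0$ may change from line to line.

### A.1 Methods

#### A.1.1 Exponential time

Following [1], we measure time by $T=e^t$. The inputs then fire at $1,x_1,\dots,x_d$, and a neuron fires at the first positive zero of

$$V(T)=T\big(u(\ln T)-1\big)=\sum_jW_j(T-T_j)_+-T.$$

Suppose it fires at $T^*$ with causal set $\mathcal C$. Just before $T^*$, the function $V$ is negative and affine, with slope $\sum_{j\in\mathcal C}W_j-1$. This slope is therefore positive, and

$$T^*=\frac{\sum_{j\in\mathcal C}W_jT_j}{\sum_{j\in\mathcal C}W_j-1}.\tag{2}$$

By induction over the layers, on each causal piece either the output is silent or $e^\Phi$ agrees with one affine function of $x$.

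#### A.1.2 Three building blocks

Gating by inhibition and linear computation in short time windows go back to Maass [10, 11]. We need exact nLIF versions. Weights that are not mentioned are zero.

If $s=\sum_jc_j>1$, the weights $W_j=c_j/(s-1)$ give

$$(s-1)V(T)=T-\sum_jc_j\min(T,T_j).\tag{3}$$

**Encoder.** Let $R>b$, let $h(x)=h_0+\sum_{j\ge1}h_jx_j$, and let $\eta>0$ be small. Take $c_0=R(1+\eta h_0)$ for the reference spike and $c_j=R\eta h_j$ for the other inputs.

For every $x\in(0,\infty)^d$, the expression (3) is negative on $(0,1]$. For $T\ge1$ it equals $T-R(1+\eta h(x\wedge T))$, where $x\wedge T$ is the coordinatewise minimum, and its slope is at least $1/2$. So the neuron fires at

$$T^*=R\big(1+\eta h(x\wedge T^*)\big)=R+O(\eta)>b,$$

uniformly in $x$. For $x\in\Omega$ this is $R(1+\eta h(x))$. Moreover, if $h$ is one of the functions $x_j-a$, $b-x_j$ and $h(x)<0$, then $T^*<R$.

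**Gate.** Let $\lambda>1$ and $w=\lambda/(\lambda-1)$. Give weight $w$ to one *driver*, firing at $T_0$, and weight $-w$ to any number of *inhibitors*. If no inhibitor fires strictly before $\lambda T_0$, the neuron fires at $\lambda T_0$. Otherwise it is silent, because $V$ is negative at the first inhibitory spike and decreases afterwards. We call $\lambda$ the *factor*. A gate without inhibitors is a *relay*.

**Decoder.** Let $R<R'$, and let $y>R'$ range over a bounded set. Suppose two inputs fire at $T_1=R(1+\eta y)$ and $T_2=R'$. Take $c_1=1/(\eta R)$ and $c_2=-1/(\eta R')$. For small $\eta$, we have $s>1$ and $T_1<R'$.

The expression (3) equals $(1-s)T<0$ for $T\le T_1$. It is at most $T-y<0$ for $T_1\le T\le R'$, and equals $T-y$ afterwards. So the neuron fires at $y$.

### A.2 Mathematical proofs

#### A.2.1 Proof of Theorem 1(a)

We use two sublevel estimates of van der Corput type (cf. [12]).

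**Lemma 1.** *Let $k\in\{1,2\}$ and let $K\subset\mathbb R^k$ be compact and convex. Let $v$ be continuous on $K$, with $v-\lambda|\cdot|^2/2$ convex for some $\lambda>0$. For every interval $I$ of length $\delta$,*

$$|\{v\in I\}|\le\pi(2\delta/\lambda)^{k/2}.$$

*Proof.* Parametrise a ray from the minimiser of $v$ by the distance $r$. Along it, $v-\lambda r^2/2$ is convex with nonnegative right derivative at $0$, and hence nondecreasing. The values of $r^2$ at which $v\in I$ therefore lie in an interval of length $2\delta/\lambda$. Sum over the two rays if $k=1$, and integrate over the angle if $k=2$. ∎

**Lemma 2.** *Let $K\subset\mathbb R^2$ be a square of diameter at most $1$. Let $v\in C^2(K)$ satisfy $\partial_1^2v\ge\lambda$ and $\partial_2^2v\le-\lambda$, where $\lambda>0$. For $0<\delta\le1/2$,*

$$|\{|v|\le\delta\}|\le C_\lambda\,\delta\ln(1/\delta).$$

*Proof.* The Jacobian of $(\partial_1v,-\partial_2v)$ has symmetric part at least $\lambda I$. Hence $|\nabla v(x)-\nabla v(y)|\ge\lambda|x-y|$. If $z$ minimises $|\nabla v|$ on $K$, it follows that $|\nabla v(x)|\ge\lambda|x-z|/2$.

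At each point of the annulus $r\le|x-z|\le2r$, some $j$ therefore satisfies $|\partial_jv|\ge\lambda r/4$. On a line in direction $j$, the function $v$ has at most two intervals of monotonicity. The points of that line with $|v|\le\delta$ and $|\partial_jv|\ge\lambda r/4$ thus have total length at most $16\delta/(\lambda r)$.

The annulus has diameter $4r$, so it contributes area at most $128\delta/\lambda$. Finally, $K$ is covered by the disc of radius $\sqrt\delta$ about $z$ and $O(\ln(1/\delta))$ such annuli. ∎

Choose an interior point of $\Omega$ at which $H$ has a nonzero eigenvalue (parabolic case), two of opposite signs (hyperbolic case), or two of the same sign (elliptic case). Let $K\subset\Omega$ be a small cube about this point, aligned with the eigenvectors.

For affine $\ell$, apply Lemma 1 or 2 to $\pm(f-\ell)$ on the corresponding one- or two-dimensional sections of $K$. Fubini's theorem gives, uniformly in $\ell$ and $\delta\le1/2$,

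$$|\{x\in K:|f-\ell|\le\delta\}|\le C\omega(\delta).$$

Here $\omega(\delta)$ is $\sqrt\delta$, $\delta\ln(1/\delta)$ or $\delta$, respectively.

If $|\Phi(x)-g(x)|\le\varepsilon\le1$, then $|e^{\Phi(x)}-f(x)|\le2\varepsilon\max f$. By Section A.1.1, for small $\varepsilon$,

$$|\{x\in K:|\Phi-g|\le\varepsilon\}|\le Cp\,\omega(2\varepsilon\max f).$$

Take $\varepsilon=c\rho(p)$ with $c$ small. The right side is then at most $|K|/2$ for all $p\ge2$. ∎

The proof uses only that almost every finite value of $e^\Phi$ is given by one of $p$ affine functions. So it also applies with $P(\Phi)$ in place of $p(\Phi)$.

#### A.2.2 Proofs of Theorem 2 and Corollary 1

Put $\beta=\inf_\Omega\ell_{i(x)}(x)$ and $\ell_0=\ell_{p+1}=0$. Fix times

$$b<R_1<R_2<r_1<\sigma_1<r_2<\dots<r_p<\sigma_p<r_{p+1}<R_3<R_4<\beta.$$

Describe each $Q_j$ by finitely many affine inequalities $h\ge0$, including the $2d$ inequalities that define $\Omega$. Choose $\eta$ so small that the building blocks work and that all $O(\eta)$ perturbations below preserve the order of these times. The layers are as follows.

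1. For $0\le k\le p+1$, *data neuron* $k$ is an encoder for $\ell_k$ with $R=R_1$. Data neuron $0$ is the *clock*. For each inequality $h\ge0$ of each $Q_j$, a *test neuron* encodes $h$ with $R=\sigma_{i_j}$.
2. The data neurons are relayed with factor $R_2/R_1$. For each $Q_j$, a *detector* is a gate driven by the clock with factor $\sigma_{i_j}/R_1$ and inhibited by the tests of $Q_j$.
3. The clock is relayed to time $r_1$. For $1\le k\le p+1$, a gate $G_k$ is driven by data neuron $k$ with factor $r_k/R_2$ and inhibited by all detectors.
4. The clock is relayed to time $R_4$. For $1\le k\le p$, a gate $S_k$ is driven by $G_k$ with factor $R_3/r_k$ and inhibited by $G_{k+1}$.
5. The output is a decoder with $R=R_3$ and $R'=R_4$. Every $S_k$ receives the weight of its first input, and the clock receives the weight of its second.

**Output.** The detector of $Q_j$ fires exactly when $x\in Q_j$, and then at time $\sigma_{i_j}$. Let $x\in\Omega$ and $i=i(x)$. The earliest detector fires at $\sigma_i$, so $G_k$ fires exactly when $k\le i$. Among the $S_k$, only $S_i$ fires, at time $R_3(1+\eta\ell_i(x))$. The output therefore fires at $\ell_i(x)$.

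**Causal subnetwork.** Going backwards from the output, the causal sets are as follows.

- The output has the clock and $S_i$.
- Each of these has the clock and $G_1,\dots,G_i$.
- Each of these fires before $\sigma_i$, and so has exactly the data neurons of layer 2.
- Each of these fires before every test, and so has exactly the data neurons of layer 1.
- Each of these has all inputs.

This list depends only on $i$, which proves property 1.

If $x\notin\Omega$, no detector fires. Then all $G_k$ fire, no $S_k$ fires, and the output is silent. Every input in $\mathbb R^{d+1}$ is a time shift of one whose reference spike is at $t=0$. This proves property 2.

For property 3, note that on $\Omega$ every test has all inputs in its causal set. If the labels are distinct, the causal set of a firing detector consists of the data neurons and the tests with smaller label. All other causal sets are determined by $i(x)$. ∎

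**From affine functions to networks.** Let $g$ be continuous. Given affine $\ell_1,\dots,\ell_p$, put $\Delta=\min_i|g-\ln\ell_i|$, and suppose that $\max\Delta<\min g-\ln b$.

For $\delta>0$, the relatively open sets $\{|g-\ln\ell_i|<\Delta+\delta\}$ cover $\Omega$. Every closed cube of a sufficiently fine grid lies in one of them, and we label it accordingly. For all small $\delta$, Theorem 2 gives a network with

$$p(\Phi)\le p,\qquad|\Phi-g|\le\Delta+\delta\quad\text{on }\Omega.\tag{4}$$

*Proof of Corollary 1.* Replacing each $\ell_i$ by $m$ suitable positive multiples gives $D(mp)\le D(p)/m$. Also, $D(1)\le(\max g-\min g)/2$. As $D$ is nonincreasing, we obtain $\limsup_n nD(n)\le pD(p)$ for every $p$. So $nD(n)$ converges to its infimum.

For large $p$, (4) gives $E_\infty(p)\le D(p)$. Conversely, every network satisfies $|\Phi-g|\ge\Delta$ for the affine functions of its pieces. Since $\Delta:\Omega\to[0,\infty]$ is continuous, its essential supremum equals its maximum. ∎

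#### A.2.3 Proof of Theorem 1(b)

The lower bounds follow from part (a). Corollary 1 gives $E_\infty(p)\lesssim1/p$ for all targets, which settles the elliptic case.

In the other cases, we construct $O(p)$ affine functions for which $\min_i|f-\ell_i|$ has $L^q$ norm $O(\rho(p))$ and tends to zero uniformly. Since $\min f>0$, this suffices by (4). Bounded values of $p$ are handled by a constant output.

Write $\ell_y(x)=f(y)+\nabla f(y)\cdot(x-y)$. The first two assertions of the next lemma are classical [13]. We include a proof because it also yields the third.

**Lemma 3.** *Let $f\in C^3(\Omega)$ with $\operatorname{rank}H\le r$ on $\Omega$. Let $z$ be an interior point of rank $r$, and let $y=z+v\in\Omega$ with $v\in\ker H(z)$. Then $\nabla f$ is constant on $[z,y]$, the matrix $H(y)$ has rank $r$, and $H(y)+D^3f(y)[v]$ is congruent to $H(z)$.*

*Proof.* Let $U$ be the open set of interior points of rank $r$. By the constant rank theorem, $\nabla f$ is locally on $U$ a submersion onto a manifold with tangent space $\operatorname{im}H$. Thus $\ker H=(\operatorname{im}H)^\perp$ is constant along each local fibre. It is also the tangent space of the fibre, so the fibres are flat. Consequently, $\nabla f$ is constant on any segment in $U$ whose direction lies in $\ker H$ at one of its points.

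For $x$ near $z$, let $v(x)$ be the orthogonal projection of $v$ onto $\ker H(x)$. This is a $C^1$ vector field. It is constant on the fibre through $z$, so $A=Dv(z)$ vanishes on $\ker H(z)$.

If $[z,z+tv]\subset U$, then $\nabla f(x+tv(x))=\nabla f(x)$ for $x$ near $z$. Writing $H_t=H(z+tv)$ and differentiating at $z$ gives

$$H_t(I+tA)=H_0.\tag{5}$$

By continuity, (5) holds at the supremum of these $t\in[0,1]$, and it forces rank $r$ there. Since $z+tv$ is interior for $t<1$, the supremum is $1$. This proves the first two assertions.

The matrix $J=I+A$ is invertible. Indeed, $Jw=0$ implies $H_0w=0$ by (5), hence $Aw=0$ and $w=0$. Differentiating (5) at $t=1$ gives $(H_1+\dot H_1)J=H_1$. Therefore $J^{\top}(H_1+\dot H_1)J=(H_1J)^{\top}=H_0$. ∎

**Parabolic targets.** Call $L=\Omega\cap(z+\ker H(z))$ a *leaf* if $z$ is an interior point of rank one. By Lemma 3, all points of $L$ have the same tangent function $\ell_L$, and distinct leaves do not meet in the interior of $\Omega$. With $M=\max\|H\|$, we have $|f-\ell_L|\le Mh^2/2$ within distance $h$ of $L$.

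Write $L=\Omega\cap\{\phi_L=0\}$, with $\phi_L$ affine and nonpositive at the centre of $\Omega$. We claim that the caps $\Omega\cap\{\phi_L>0\}$ are pairwise nested or disjoint. For $L\ne L'$, the function $\phi_L$ has a constant strict sign on $L'\cap\operatorname{int}\Omega$. If this sign is negative, the cap of $L$ misses $L'$, so it lies on one side of $L'$ and the claim holds. The same applies with $L$ and $L'$ exchanged. If both signs were positive, then $\phi_{L'}$ would be positive on all of $\operatorname{int}\Omega\cap\{\phi_L\le0\}$, which is impossible at the centre.

For $0<h<1$, choose a set $Z$ of $O(1/h)$ points on the edges of $\Omega$, containing the vertices and with gaps at most $h$. The nonempty sets $Z_L=Z\cap\{\phi_L>0\}$ are pairwise nested or disjoint, so at most $2|Z|$ of them are distinct. Select one leaf for each. The $N=O(1/h)$ selected leaves cut the interior of $\Omega$ into $N+1$ convex cells.

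Every point of $\Omega\cap\{\phi_L\ge0\}$ is within $h$ of $\operatorname{conv}Z_L$, and every point of $\Omega\cap\{\phi_L\le0\}$ is within $h$ of $\operatorname{conv}(Z\setminus Z_L)$. It suffices to check this at the vertices of the two polytopes. These are vertices of $\Omega$, or points where $\phi_L$ changes sign along an edge. The only case that is not immediate is a vertex of $\Omega$ on $L$. Such a vertex does not maximise $\phi_L$, so $\phi_L$ increases along an adjacent edge, which supplies the required point of $Z_L$.

Now let $x,x'$ lie in one cell, both farther than $h$ from every selected leaf. Suppose a leaf $L$ meets $[x,x']$, say with $\phi_L(x)\ge0\ge\phi_L(x')$. Let $L'$ be the selected leaf with $Z_{L'}=Z_L$. The preceding paragraph gives $\phi_{L'}(x)>0>\phi_{L'}(x')$, a contradiction. So $H=0$ on $[x,x']$, and $\ell_x=\ell_{x'}$.

One function for each selected leaf and one for each cell therefore suffice. These $O(1/h)$ functions give error at most $Mh^2/2$ in the interior, and by continuity on $\Omega$. This is the rate $p^{-2}$.

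**Hyperbolic targets, $q<\infty$.** Enlarge each two-dimensional face of $\Omega$ by distance $1$ within its own plane. Choose one of these faces uniformly at random, and let $Y$ be a uniform point on it. We claim that for all small $\delta$, uniformly over interior points $z$ of rank two,

$$\Pr\big(|f(z)-\ell_Y(z)|\le\delta\big)\ge c\,\delta\ln(1/\delta).\tag{6}$$

Let $y$ be a vertex of the polytope $\Omega\cap(z+\ker H(z))$. As the kernel has codimension two, $y$ lies in a two-dimensional face of $\Omega$. The function $B(Y)=f(z)-\ell_Y(z)$ has gradient $H(Y)(Y-z)$. By Lemma 3, $B(y)=0$, $\nabla B(y)=0$, and $D^2B(y)$ is congruent to $H(z)$.

A quadratic form with at most one positive and one negative eigenvalue is a product of two linear forms. Hence

$$B(y+w)=L_1(w)L_2(w)+O(|w|^3),$$

with uniform bounds on the linear forms $L_1,L_2$ and on the remainder. In the plane of the face, choose orthonormal coordinates in which $L_1$ vanishes on the first axis. Then $|B(y+w)|\le C(|w_2||w|+|w|^3)$. So $|B|\le\delta$ on the set

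$$\delta^{1/2}\le w_1\le c\,\delta^{1/3},\qquad|w_2|\le c\,\delta/w_1.$$

Its area is at least a constant times $\delta\ln(1/\delta)$, which proves (6).

For large $n$, put $\delta=n^{-1/(4d)}$ and cut $\Omega$ into $O(n^{1/4})$ cubes of diameter at most $\delta$. On each cube where the rank is at most one throughout, use the parabolic construction with $h=n^{-3/4}$. This costs $O(n)$ functions in total and gives error $O(n^{-3/2})$ on those cubes.

Every other cube contains an interior point $z$ of rank two. For $x$ in that cube, $f(x)-\ell_Y(x)$ differs from $f(z)-\ell_Y(z)$ by at most $C_1\delta$. Let $\xi$ be uniform on $[-(C_1+2)\delta,(C_1+2)\delta]$ and independent of $Y$. By (6),

$$\Pr\big(|f(x)-\ell_Y(x)-\xi|\le\varepsilon\big)\ge c\,\varepsilon\ln n\qquad(0<\varepsilon\le\delta).$$

Add $n$ independent copies of $\ell_Y+\xi$. Add also $n$ equally spaced constants, which keep the error below $C/n\le\delta$ everywhere. At the points $x$ under consideration,

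$$\Pr\Big(\min_i|f(x)-\ell_i(x)|>\varepsilon\Big)\le e^{-c\,\varepsilon n\ln n}\qquad\text{for all }\varepsilon>0.$$

Integrating in $\varepsilon$ and $x$ bounds the expected $q$-th power of the $L^q$ error by $C_q(n\ln n)^{-q}$. Some outcome satisfies this bound.

**Hyperbolic targets, $d=2$ and $q=\infty$.** Here every point must be covered. We combine random covering [15] with repetition on the uncovered remainder. The second idea comes from Bohr's staircase construction in the theory of strong differentiation (see [14]).

**Lemma 4.** *For $0<\varepsilon\le1/16$, there are at most $C/(\varepsilon\ln(1/\varepsilon))$ affine functions with $\min_i|x_1x_2-\ell_i(x)|\le\varepsilon$ on $[0,1]^2$.*

*Proof.* For affine $\ell$, call $\{|x_1x_2-\ell(x)|\le w\}$ a *band* of *cost* $w$. Fix an integer $k\ge1$ and cut the square into cells of side $2^{-k}$.

To the cell with centre $z$, assign the band $|(x_1-z_1)(x_2-z_2)|\le2^{-k}$. It contains the $k+1$ dyadic rectangles of size $2^{-j}\times2^{j-k}$, $0\le j\le k$, that contain the cell. Their union has area $(1+k/2)2^{-k}$. Lying in a common such rectangle is a symmetric relation between cells. So the band of a uniformly random cell covers any given cell with probability at least $k2^{-k-1}$.

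Take $\lceil2^{k+2}/k\rceil$ independent bands. Their total cost is at most $5/k$. Each cell stays uncovered with probability at most $e^{-2}<1/4$, so some outcome leaves at most a quarter of the cells. By scaling, the same step costs at most $5A/k$ in an axis-parallel square of area $A$.

Let $s\ge0$ be the largest integer with $16^{-2^s}\ge\varepsilon$. For $j=0,\dots,s$, perform this step with $k_j=2^{s-j}$ in every remaining square. Before stage $j$, the remaining area is at most $4^{-j}$. After the last stage, cover each remaining square by one band whose cost is its area. The total cost is at most

$$\sum_{j=0}^s5\cdot4^{-j}\,2^{j-s}+4^{-s-1}\le11\cdot2^{-s}.$$

Every band used has cost $w\ge4^{-\sum_jk_j}\ge16^{-2^s}\ge\varepsilon$. It is therefore covered by at most $2w/\varepsilon$ bands of cost $\varepsilon$, obtained by adding constants to its affine function. This gives at most $22\cdot2^{-s}/\varepsilon$ functions. Finally, $2^{s+1}>\log_{16}(1/\varepsilon)$. ∎

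Cut $\Omega$ into squares of side $h$. Since $\det H\le0$, on the square with corner $z$ we have

$$f(z+hw)=\ell_z(z+hw)+h^2L_1(w)L_2(w)+O(h^3),\qquad w\in[0,1]^2,$$

with uniformly bounded linear forms $L_1,L_2$. Apply Lemma 4 with $\varepsilon=h$, rescaled to a fixed square containing the range of $(L_1,L_2)$. In total, $O(h^{-3}/\ln(1/h))$ affine functions give uniform error $O(h^3)$. This is the rate $(p\ln p)^{-1}$, and Theorem 1 is proved. ∎

#### A.2.4 Proof of Theorem 3

**Lemma 5.** *The full patterns $\pi$ that occur on $\Omega$ can be ordered and assigned convex polyhedral sets $K_\pi\subseteq\Omega$ such that the pattern of $x$ is the first $\pi$ with $x\in K_\pi$.*

*Proof.* Given $\pi$, formula (2) assigns an affine function $T_v^\pi(x)$ to each input and each neuron $v$ that fires in $\pi$. Define $K_\pi$ by the following conditions on all such $j$ and $v$ in consecutive layers: $T_j^\pi<T_v^\pi$ if $j$ belongs to the causal set of $v$, and $T_j^\pi\ge T_v^\pi$ otherwise. This set is convex and contains all points with pattern $\pi$.

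List the neurons layer by layer. Order the patterns lexicographically by the sizes of their causal sets, giving silent neurons size $\infty$ and breaking ties arbitrarily.

Suppose $x\in K_\pi$ has pattern $\pi'\ne\pi$, and let $v$ be the first neuron at which they differ. All earlier neurons behave as $\pi$ predicts. If $v$ is silent in $\pi$, then it fires in $\pi'$, so $\pi'$ precedes $\pi$. Otherwise, the function $V$ of neuron $v$ vanishes at $T_v^\pi(x)>0$, so $v$ fires no later than this time. Its causal set in $\pi'$ is then a proper subset of its causal set in $\pi$. Again $\pi'$ precedes $\pi$. ∎

**Lower bounds.** Since $d\ge3$ and $H$ is nonsingular, the target is elliptic. Section A.2.1 thus gives the bound $P^{-1}$. For the other cases, replace $\nu$ by $\min(\nu,3)$, so that $\nu\in\{2,3\}$, and put $n=2\nu$.

In Lemma 5, discard the patterns of measure zero and take closures. We obtain at most $P$ polytopes $K_i$ such that $i(x)=\min\{i:x\in K_i\}$ identifies the pattern almost everywhere. Let $\ell_i$ be the affine function of pattern $i$ and put $u_i=f-\ell_i$. Points with silent output have infinite error and are excluded from the set $G$ below.

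Choose affine coordinates near a suitable interior point, and multiply $f$ and the $\ell_i$ by a positive constant. We can then arrange that, on a family of parallel $n$-dimensional sections of positive measure,

$$\|D^2f-\Sigma\|\le\tfrac12\ \text{ on the ball of radius }2,\qquad\Sigma=\operatorname{diag}(I_\nu,-I_\nu).$$

Fix one section. On it, each $u_i$ is convex or concave along every coordinate line, and

$$\tfrac12|x-y|\le|\nabla u_i(x)-\nabla u_i(y)|\le\tfrac32|x-y|.\tag{7}$$

Let $G$ be the set of points of the unit ball with $|u_{i(x)}(x)|\le\varepsilon$, where $\varepsilon<1$. We show that for every $A\ge1$,

$$|G|\le C\big(A^{-1}+\sqrt\varepsilon+AP\varepsilon^{(\nu+1)/2}\big).\tag{8}$$

Take $A$ large and then $\varepsilon=cP^{-2/(\nu+1)}$ with $c$ small. By (8), $G$ fills at most half the ball. Fubini's theorem and the conversion from $f$ to $g$ in Section A.2.1 then give both lower bounds.

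*Step 1: classes.* By (7), the points with $|\nabla u_{i(x)}(x)|<\sqrt\varepsilon$ have total measure at most $CP\varepsilon^\nu$, which is absorbed in (8). Assign every other point of $G$ to a class $(\gamma,\mathbf e)$. Here $\gamma>\sqrt\varepsilon/2$ is a power of two, $\mathbf e$ is a coordinate vector, and

$$\gamma\le|\nabla u_{i(x)}(x)|<2\gamma,\qquad|\partial_{\mathbf e}u_{i(x)}(x)|\ge\gamma/\sqrt n.$$

Put $\mu=\min(\gamma,1/\gamma)$ and $h=A\varepsilon/(\gamma\sqrt\mu)$. Call $x$ *deep* if both points $x\pm h\mathbf e$ lie in $K_{i(x)}$, and *shallow* otherwise. Note that $\sum_\gamma\sqrt\mu\le C$.

*Step 2: deep points.* Take two deep points of one class on a line parallel to $\mathbf e$, at distance at most $h$. Each lies in the polytope of the other, so their indices agree.

Since each $u_i$ has at most two intervals of monotonicity on the line, the deep points of the class occupy length at most $C\varepsilon/\gamma$ in any interval of length $h$. Their total measure is therefore at most

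$$C(1+1/h)\,\varepsilon/\gamma=C\big(\varepsilon/\gamma+\sqrt\mu/A\big).$$

Summing over the classes gives $C(\sqrt\varepsilon+1/A)$.

*Step 3: shallow points.* Fix an index $i$ and a class, and write $u=u_i$. Let $r=\kappa\min(\gamma,1)$, where $\kappa$ is a small absolute constant. By (7), the points in question split into $O(1)$ sets of diameter at most $r$. Fix one such set $S$ and a point $z\in S$, and put $\xi=\nabla u(z)$.

Write $x=z+w+t\mathbf e$ with $w\perp\xi$. These coordinates have bounded distortion, so $S\subset\{|w|,|t|\le C_0r\}$ with $C_0$ independent of $\kappa$. On the cylinder $|w|\le C_0r$, $|t|\le2C_0r$, the bound (7) gives $|\partial_tu|\asymp\gamma$ and $|\nabla_wu|\le C\kappa\gamma$.

For small $\kappa$, each level set $\{u=s\}$ that meets $S$ is therefore, within the cylinder, a graph $t=\theta_s(w)$ over the whole ball $|w|\le C_0r$. It satisfies $|\nabla\theta_s|\le C\kappa$, and implicit differentiation gives

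$$D^2\theta_s[v,v]=-\frac{D^2u[\tau,\tau]}{\partial_tu},\qquad\tau=v+(\nabla\theta_s\cdot v)\mathbf e.$$

The hyperplane $\xi^\perp$ contains a $(\nu-1)$-dimensional subspace of each eigenspace of $\Sigma$. For small $\kappa$, the function $\theta_s$ is thus strongly convex along one of these subspaces and strongly concave along the other, with modulus at least $c/\gamma$.

Over its projection, $K_i$ has the form $\psi_-(w)\le t\le\psi_+(w)$, with $\psi_-$ convex, $\psi_+$ concave, and both continuous. At a shallow point on level $s$, either $\theta_s-\psi_+$ or $\psi_--\theta_s$ lies in $[-h,0]$. Each of these functions is strongly convex along one of the two subspaces. By Lemma 1 with $k=\nu-1$ and Fubini's theorem, the corresponding $w$ have measure at most $Cr^\nu(h\gamma)^{(\nu-1)/2}$.

Now change variables from $t$ to $s\in[-\varepsilon,\varepsilon]$. Since $r^\nu/\gamma\le\mu$ and $\nu\le3$,

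$$|S|\le C\,\frac\varepsilon\gamma\,r^\nu\Big(\frac{A\varepsilon}{\sqrt\mu}\Big)^{(\nu-1)/2}\le CA\sqrt\mu\;\varepsilon^{(\nu+1)/2}.$$

Summing over the sets $S$, the classes and the indices proves (8).

**Upper bounds.** An *$\varepsilon$-chain* for a function $\phi$ on a cube $Q$ consists of convex polytopes $\emptyset=A_0\subseteq A_1\subseteq\dots\subseteq A_m=Q$ and affine functions $\ell_j$ with $|\phi-\ell_j|\le\varepsilon$ on $A_j\setminus A_{j-1}$. The required length $m$ is unchanged if we negate $\phi$ or add an affine function. We use two kinds of chains.

- A continuous $\phi$ with convex sublevel sets has a chain of length $O(1/\varepsilon)$. Indeed, by separation and compactness, there is a polytope between $\{\phi\le s\}$ and $\{\phi<s+\varepsilon\}$. Choose one for each of a sequence of levels $s$ spaced by $\varepsilon$, and use the constants $s$.
- A multiple of $(v\cdot x)^2$ has a chain of length $O(\varepsilon^{-1/2})$, given by parallel half-spaces and tangent functions.

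Suppose $f=\phi+\phi'$ on $Q$, with chains of lengths $m$ and $m'$. List the polytopes $A_j\cap A'_k$ lexicographically, with the functions $\ell_j+\ell'_k$. The first polytope containing $x$ gives error at most $2\varepsilon$. It also determines which other polytopes of the list contain $x$.

Given a fixed partition of $\Omega$ into cubes, concatenate their lists and use positions as labels. The cubes overlap in a null set. For small $\varepsilon$, Theorem 2 therefore yields a network with uniform error $O(\varepsilon)$ and $P(\Phi)\le\sum_Qmm'$. By compactness, it remains to decompose $f$ near each point $z\in\Omega$.

For any $f\in C^2$ and large $M$, both $f+M|x|^2$ and $M|x|^2$ are convex. This gives $P=O(\varepsilon^{-2})$, which is the rate $P^{-1/2}$.

Now let $H$ be nonsingular with $\nu\le2$. After negating $f$ if necessary, $H$ has $\nu$ negative eigenvalues.

If $\nu\le1$, let $\xi$ be a unit eigenvector for the smallest eigenvalue of $H(z)$. Add an affine function to $f$ to obtain $\phi$ with $\nabla\phi(z)=\xi$. For large $M$,

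$$D^2e^{M\phi}=Me^{M\phi}\big(H+M\nabla\phi\,\nabla\phi^{\top}\big)$$

is positive definite near $z$. So $\phi$ has convex sublevel sets on small cubes there, and $P=O(\varepsilon^{-1})$.

If $\nu=2$, let $v$ be a unit eigenvector for a negative eigenvalue of $H(z)$. For large $M'$, the preceding case applies near $z$ to $f+M'(v\cdot x)^2$. Combining its chain with one for $-M'(v\cdot x)^2$ gives $P=O(\varepsilon^{-3/2})$, which is the rate $P^{-2/3}$. ∎
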